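# Consistent and minimax optimal inter-regional correlation estimation under local and global noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional connectivity in functional magnetic resonance imaging (fMRI) is measured by correlations between brain regions, whereas the data are noisy voxel signals. Achard et al. (2020) introduced a nonparametric spatial model for such data and computed the limits of nine estimators. None of these limits is the inter-regional correlation in general. The two estimators that remove both local and global noise need regions known to be disconnected, and they remain biased by an unknown intra-correlation.

We construct an explicit estimator that converges to the inter-regional correlation itself in the same model, without disconnected regions. It requires two regions with different signal variances, over which the intra-correlation is not constant beyond the range of the local noise. The estimator is asymptotically normal, with an explicit variance. For nondegenerate parameters the condition is also necessary, apart from one exceptional configuration that we describe.

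For Gaussian data on regularly shaped regions in dimension at least three, we show that the minimax mean squared error has order
$$\min\Big\{1,\ \frac1{Th^2}+\frac1{nTh^2\kappa^2}\Big\}.$$
Here $T$ is the number of time points, $n$ the total number of voxels, $h$ the dispersion of the signal variances and $\kappa$ the local decay of the intra-correlation. The estimator attains this rate without knowing $h$ or $\kappa$. No spatial mixing assumption is made on the signal.

## 1. Introduction

A functional connectome assigns a correlation to each pair of regions of a brain atlas. The usual estimate correlates the two regional averages. It is affected by region size (Achard et al., 2011), and more generally by the gap between individual and aggregated correlations (Ostroff, 1993). Achard et al. (2020) analysed these effects in a model with three sources of bias, which have since received unequal attention.

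*Local noise* attenuates correlations. Achard et al. (2020) remove it by treating two voxels as replicates, following Bergholm et al. (2010). Lbath et al. (2024) reduce it by averaging over clusters of voxels.

*Intra-correlation* then enters the limits of both methods, because distinct voxels do not carry the same signal. Liu et al. (2022, with later revisions) and Zhao et al. (2025) separate signal from noise by likelihood methods. They assume Gaussian data and a parametric spatial kernel. Their models, like that of Lbath et al., allow region-specific parameters but have no global noise.

*Global noise* adds the same constant to every covariance. Achard et al. (2020) subtract it using two regions known to be uncorrelated with each other and with the regions under study.

To the best of our knowledge, no estimator has been shown to remove all three effects in this nonparametric model, and it was not known whether this is possible. In this paper we give such an estimator (Theorem 1), determine when the inter-correlation can be identified (Theorem 2), and find the optimal rate of estimation (Theorem 3).

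The method rests on the fact that the signal variance changes between regions while the noise does not. Identification from unequal variances is a classical idea in other settings (Wiley and Wiley, 1970; Rigobon, 2003). We combine it with the empirical variogram (Matheron, 1963) and with the deletion of diagonal terms used in jackknife instrumental variable estimation (Angrist et al., 1999).

## 2. Materials and Methods

### 2.1 The spatial model

We use the model of Achard et al. (2020). A set of $n$ voxels in $\mathbb Z^d$ is partitioned into $J\ge2$ regions $\mathcal R_j$ of sizes $N_j$. Distances $|i-i'|$ are taken in the uniform norm. For $t=1,\dots,T$, with $T\ge2$, we observe
$$Y_i(t)=X_i(t)+\varepsilon_i(t)+e(t).$$
The signal $X$, the local noise $\varepsilon$ and the global noise $e$ are centered and mutually independent, and $e(t)$ has variance $\sigma_e^2\ge0$. For $i,i'\in\mathcal R_j$,
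$$\mathrm{Cov}(X_i,X_{i'})=\sigma_j^2\rho_{|i-i'|},\qquad \mathrm{Cov}(\varepsilon_i,\varepsilon_{i'})=\sigma_\varepsilon^2\eta_{|i-i'|},$$
where $\sigma_j>0$, $\rho_0=\eta_0=1$ and $\rho_\delta\in(0,1]$. A known integer $p\geq1$ is such that $\eta_\delta=0$ for $\delta\ge p$. For $i\in\mathcal R_j$ and $i'\in\mathcal R_{j'}$ with $j\ne j'$, the local noises are uncorrelated and
$$\mathrm{Cov}(X_i,X_{i'})=\sigma_j\sigma_{j'}r_{jj'}.$$
The target is the inter-correlation $r_{jj'}$.

We write $\theta$ for the collection of all parameters and $\Sigma$ for the covariance matrix of $Y(t)$. The covariance matrices of $X(t)$ and $\varepsilon(t)$ must be positive semidefinite. We call $\theta$ *regular* if both are positive definite. Throughout, we assume that
$$\frac1T\sum_{t=1}^TY(t)Y(t)^\top\to\Sigma\quad\text{almost surely}.\tag{1}$$
This holds for independent and identically distributed (i.i.d.) observations, and more generally for stationary ergodic ones.

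### 2.2 Notation and moment identities

Let $v=(\sigma_j^2)_j$, $\tau=\sigma_\varepsilon^2+\sigma_e^2$ and $\kappa_\delta=\rho_p-\rho_\delta$. Let $\mathcal P_{j,\delta}$ be the set of ordered pairs of voxels of $\mathcal R_j$ at distance $\delta$. For $\delta\ge p$, let $\mathcal J_\delta$ be the set of $j$ for which both $\mathcal P_{j,p}$ and $\mathcal P_{j,\delta}$ are nonempty. Values of $\delta$ with $\mathcal J_\delta=\emptyset$ are omitted from all sums, and for them we set $h_\delta=0$ below.

For vectors indexed by regions, define the weighted mean and covariance
$$m_\delta(x)=\frac{\sum_{j\in\mathcal J_\delta}N_jx_j}{\sum_{j\in\mathcal J_\delta}N_j},\qquad \langle x,y\rangle_\delta=m_\delta(xy)-m_\delta(x)m_\delta(y),$$
where $xy$ is the componentwise product. The dispersion of the signal variances is $h_\delta=\langle v,v\rangle_\delta^{1/2}$.

At each time $t$ we compute
$$V_j=\frac1{N_j}\sum_{i\in\mathcal R_j}Y_i^2,\qquad G_{j,\delta}=\frac1{2\,\#\mathcal P_{j,\delta}}\sum_{(i,i')\in\mathcal P_{j,\delta}}(Y_i-Y_{i'})^2,\qquad K_{jj'}=\bar Y_{\mathcal R_j}\bar Y_{\mathcal R_{j'}},$$
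where a bar denotes a spatial average. We also put $W_j=V_j-G_{j,p}$ and $D_{j,\delta}=G_{j,\delta}-G_{j,p}$. A hat on any of these statistics denotes its average over time. Since $\mathrm EG_{j,\delta}=v_j(1-\rho_\delta)+\sigma_\varepsilon^2$ for $\delta\ge p$, we have
$$\mathrm EV_j=v_j+\tau,\qquad \mathrm ED_{j,\delta}=\kappa_\delta v_j,\qquad \mathrm EW_j=\rho_pv_j+\sigma_e^2,\qquad \mathrm EK_{jj'}=\sigma_j\sigma_{j'}r_{jj'}+\sigma_e^2.\tag{2}$$

### 2.3 Existing estimators

The main result of Achard et al. (2020, Table 1) gives the almost sure limits of nine estimators. Seven of these limits depend on $\sigma_\varepsilon$ or $\sigma_e$. The remaining two belong to method RD, which combines replicates at distance $\delta\ge p$ with disconnected regions, and to its local version $\ell$RD. They equal $r_{jj'}/\rho_\delta$ and $r_{jj'}/\bar\rho$, where $\bar\rho$ is the mean intra-correlation between two disjoint neighbourhoods. At a regular parameter both denominators are less than one. These two estimators are therefore inconsistent whenever $r_{jj'}\ne0$.

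### 2.4 A new estimator based on heterogeneity (method H)

By (2), the points $(\mathrm ED_{j,\delta},\mathrm EV_j)$, one per region, lie on a line with intercept $\tau$ when $\kappa_\delta\neq0$. The points $(\mathrm EV_j,\mathrm EW_j)$ lie on a line with slope $\rho_p$, which takes the value $\sigma_e^2$ at $\tau$. Both noise levels can thus be found by extrapolating to a region without signal, even though no such region is observed.

For two statistics $Z,Z'$ indexed by regions, let
$$U_\delta(Z,Z')=\frac1{T(T-1)}\sum_{s\ne t}\langle Z(s),Z'(t)\rangle_\delta .$$
Fix $q>p$. For $p<\delta\le q$, put $\hat A_\delta=U_\delta(V,D_\delta)$ and $\hat B_\delta=U_\delta(V,V)$. Define
$$\hat\tau=\frac{\sum_{\delta}\hat A_\delta\{\hat A_\delta\, m_\delta(\hat V)-\hat B_\delta\, m_\delta(\hat D_\delta)\}}{\sum_{\delta}\hat A_\delta^2},\tag{3}$$
$$\hat\rho=\frac{U_p(V,W)}{U_p(V,V)},\qquad \hat\sigma_e^2=m_p(\hat W)-\hat\rho\,\{m_p(\hat V)-\hat\tau\},\tag{4}$$
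$$\hat r^{\rm H}_{jj'}=\frac{\hat K_{jj'}-\hat\sigma_e^2}{\sqrt{(\hat V_j-\hat\tau)(\hat V_{j'}-\hat\tau)}}.\tag{5}$$
We truncate (5) to $[-1,1]$, and set it to zero if it is undefined. For fixed $d$ and $q$, all pairs are computed in $O((n+J^2)T)$ operations.

The estimator needs the following identification condition.

**(I$_q$)** There is $\delta\in\{p+1,\dots,q\}$ with $\rho_\delta\ne\rho_p$ and $h_\delta>0$.

We write **(I)** when $q$ is the largest diameter of a region. The two regions whose variances differ can lie anywhere in the atlas, and need not be known. For example, (I$_2$) holds in the simulation design of the first version of Achard et al. (2020), where $p=1$, $\sigma_j=1$, $\sigma_{j'}=2$ and $\rho$ initially decreases linearly.

### 2.5 Summary of estimators

| Estimator | Limit depends on $\sigma_\varepsilon$ | Limit depends on $\sigma_e$ | Needs disconnected regions | Limit when there is no noise |
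|---|---|---|---|---|
| Correlation of averages | yes | yes | no | depends on $\rho$ and region size |
| Average of correlations | yes | yes | no | $r_{jj'}$ |
| Replicates (R) | no | yes | no | $r_{jj'}/\rho_\delta$ |
| Differences (D) | yes | no | yes | $r_{jj'}$ |
| RD | no | no | yes | $r_{jj'}/\rho_\delta$ |
| **H**, under (I$_q$) | **no** | **no** | **no** | $r_{jj'}$ |

### 2.6 Evaluation criteria

We say that $r_{jj'}$ is *identifiable at $\theta$* if every parameter with the same $\Sigma$ has the same $r_{jj'}$. When this fails, two Gaussian models have the same law and different inter-correlations, so no estimator is consistent for both.

For finite samples we use the minimax risk. Fix $d\ge3$, $q>p$, $\gamma\in(0,1/3]$ and $\Lambda\ge3$. We assume that the atlas satisfies the following conditions.

* **(G1)** $\#\mathcal P_{j,\delta}\ge\gamma N_j$ for all $j$ and $p\le\delta\le q$.
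* **(G2)** Some region contains a cube of $L^d$ voxels with $L\ge\gamma\max_j\operatorname{diam}\mathcal R_j$.
* **(G3)** $N_j\le(1-\gamma)n$ for all $j$.

Let $\Theta(h,\kappa)$ be the set of parameters such that
$$\Lambda^{-1}\le\sigma_j^2\le\Lambda,\qquad \sigma_\varepsilon^2,\ \sigma_e^2\le\Lambda,\qquad h_p\ge h,\qquad\max_{p<\delta\le q}|\kappa_\delta|\ge\kappa .$$
The function $\rho$ need not be monotone, smooth or summable. Positive constants $c,C$ depend only on $(d,p,q,\gamma,\Lambda)$, and may change from line to line.

## 3. Results

### 3.1 Consistency and asymptotic normality

Put $A_\delta=\kappa_\delta h_\delta^2$ and $\mathcal L_\delta(x)=h_\delta^2m_\delta(x)-m_\delta(v)\langle v,x\rangle_\delta$. Under (I$_q$), define the following quadratic forms in $Y(t)$:
$$\Phi_\tau=\frac{\sum_\delta A_\delta\,\mathcal L_\delta(\kappa_\delta V-D_\delta)}{\sum_\delta A_\delta^2},\qquad \Phi_e=\frac{\mathcal L_p(W-\rho_pV)}{h_p^2}+\rho_p\Phi_\tau,$$
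$$\Phi_{jj'}=\frac{K_{jj'}-\Phi_e}{\sigma_j\sigma_{j'}}-\frac{r_{jj'}}2\Big(\frac{V_j-\Phi_\tau}{\sigma_j^2}+\frac{V_{j'}-\Phi_\tau}{\sigma_{j'}^2}\Big).$$

**Theorem 1.** *Assume (I$_q$), and let $j\ne j'$.*

*(i) As $T\to\infty$, $\hat r^{\rm H}_{jj'}\to r_{jj'}$ almost surely.*

*(ii) If the $Y(t)$ are i.i.d. with finite fourth moments and $|r_{jj'}|<1$, then*
$$\sqrt T\,(\hat r^{\rm H}_{jj'}-r_{jj'})\to\mathcal N(0,\operatorname{Var}\Phi_{jj'})\quad\text{in distribution}.$$
*The convergence is joint over such pairs, and the limiting variance can be estimated consistently by plug-in.*

The proof is in Appendix A. Part (i) needs neither Gaussianity nor independence in time.

### 3.2 Exact conditions for identifiability

A region is *connected* if any two of its voxels are joined, within the region, by steps of uniform length one.

**Theorem 2.** *Suppose that the regions are connected and that $\theta$ is regular.*

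*(i) The inter-correlation $r_{jj'}$ is identifiable at $\theta$ if and only if either (I) holds, or*
$$h_p>0,\qquad\sigma_j=\sigma_{j'}\qquad\text{and}\qquad r_{jj'}=\rho_p.\tag{6}$$

*(ii) Suppose that the model is restricted by requiring a given nonempty list of inter-correlations to vanish. Then $r_{jj'}$ is identifiable at $\theta$ if and only if $h_p>0$ or $r_{jj'}=0$.*

The proof is in Appendix B. Outside the coincidence (6), method H with the largest $q$ is therefore consistent at every regular parameter where $r_{jj'}$ is identifiable. Part (ii) shows what disconnected regions contribute. They replace the decay of $\rho$, but they cannot replace unequal variances.

### 3.3 Optimal rate of estimation

**Theorem 3.** *Let the $Y(t)$ be i.i.d. Gaussian, assume (G1)–(G3), and put*
$$\psi^2=\frac1{Th^2}+\frac1{nTh^2\kappa^2}.$$

*(i) For all $h,\kappa>0$, $\theta\in\Theta(h,\kappa)$ and $j\ne j'$,*
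$$\mathrm E(\hat r^{\rm H}_{jj'}-r_{jj'})^2\le C\min(1,\psi^2),\qquad \mathrm E\max_{k\ne k'}(\hat r^{\rm H}_{kk'}-r_{kk'})^2\le C\min\Big(1,\psi^2+\frac{\log J}T\Big).$$

*(ii) Let $0<h\le\sqrt{\gamma/2}$ and $0<\kappa\le1/(16(2p+1)^d)$. For every estimator $\tilde r$ and all $j\neq j'$,*
$$\sup_{\Theta(h,\kappa)}\mathrm E(\tilde r_{jj'}-r_{jj'})^2\ge c\min(1,\psi^2),\qquad\sup_{\Theta(h,\kappa)}\mathrm E\max_{k\ne k'}(\tilde r_{kk'}-r_{kk'})^2\ge c\min\Big(1,\psi^2+\frac{\log J}T\Big).$$

Appendix C gives the spatial variance bound behind (i), and Appendices D and E prove the two parts. All parameters used for (ii) satisfy $\rho_\delta\ge1-4(2p+1)^d\kappa$. The lower bounds thus hold for intra-correlations close to one, which is the regime Achard et al. have in mind.

### 3.4 Region-specific local noise

The assumption of a common local noise can be dropped, at the cost of one unknown factor shared by all pairs. Let $\tilde\sigma_e^2$ be given by (3) with $W$ in place of $V$, also inside $\hat A_\delta$ and $\hat B_\delta$.

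**Proposition 4.** *Allow $\sigma_\varepsilon$ and $\eta$ to depend on the region, with the same $p$. Under (I$_q$), for distinct $j,j'\in\mathcal J_p$,*
$$\frac{\hat K_{jj'}-\tilde\sigma_e^2}{\sqrt{(\hat W_j-\tilde\sigma_e^2)(\hat W_{j'}-\tilde\sigma_e^2)}}\to\frac{r_{jj'}}{\rho_p}\quad\text{almost surely}.$$
*In this larger model, no nonzero $r_{jj'}$ is identifiable at a regular parameter.*

The proof is at the end of Appendix B. The limit is that of RD, now obtained without disconnected regions. It preserves the signs, the ranks and the ratios of the inter-correlations.

## 4. Discussion

### 4.1 Slow decay of the intra-correlation is compensated by the number of voxels

Method H divides by an estimate of the decay of $\rho$, which may be very small. Theorem 3 shows that this does not affect the rate as soon as $\kappa\ge n^{-1/2}$. The reason is that the decay is estimated from increments, which are weakly dependent across the whole atlas.

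### 4.2 More voxels do not compensate for similar variances

The term $1/(Th^2)$ does not decrease with $n$ or $J$. Fluctuations shared by many regions cannot be averaged out over space. Over the range of Theorem 3(ii), uniformly consistent estimation of one inter-correlation is possible exactly when $Th^2\min(1,n\kappa^2)\to\infty$.

### 4.3 Limitations

First, the results use a common function $\rho$ and a global noise with the same amplitude everywhere. Both are assumptions of the original model. With three or more regions, the collinearity described in Section 2.4 gives a partial check on them. Voxel series must not be standardized beforehand, since this destroys the information in their variances.

Second, Theorem 2 does not treat singular parameters, and the lower bounds are proved for Gaussian data with small $h$ and $\kappa$. We obtain optimal rates but not optimal constants.

Third, this study is theoretical. With short recordings and $\rho_p$ near one, a slightly biased estimator may be more accurate than method H. A comparison on real data remains to be done.

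## Appendix A. Consistency and asymptotic normality of $\hat r^{\rm H}_{jj'}$

**Proof of Theorem 1(i).** Each statistic of Section 2.2 is a quadratic form in $Y(t)$. By (1), its time average converges almost surely to its expectation. Moreover,
$$U_\delta(Z,Z')=\frac T{T-1}\langle\hat Z,\hat Z'\rangle_\delta-\frac1{T(T-1)}\sum_t\langle Z(t),Z'(t)\rangle_\delta.\tag{7}$$
The last term is bounded by a constant times
$$\Big(T^{-1}\max_{t\le T}\|Y(t)\|^2\Big)\Big(T^{-1}\sum_t\|Y(t)\|^2\Big).$$
The second factor converges, which forces $\|Y(t)\|^2/t\to0$, so the first factor tends to zero. Hence $U_\delta(Z,Z')\to\langle\mathrm EZ,\mathrm EZ'\rangle_\delta$.

By (2), $\hat A_\delta\to A_\delta$ and $\hat B_\delta\to h_\delta^2$. The expression in braces in (3) tends to
$$A_\delta\{m_\delta(v)+\tau\}-h_\delta^2\kappa_\delta m_\delta(v)=A_\delta\tau .$$
Condition (I$_q$) says that $\sum_\delta A_\delta^2>0$, so $\hat\tau\to\tau$. It also gives $h_p>0$, because $\mathcal J_\delta\subset\mathcal J_p$. Therefore $\hat\rho\to\rho_p$ and $\hat\sigma_e^2\to\sigma_e^2$. Substitution in (5) proves the claim. ∎

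**Proof of Theorem 1(ii).** Finite fourth moments and (7) give $U_\delta(Z,Z')=\langle\hat Z,\hat Z'\rangle_\delta+O_P(T^{-1})$. Let $x=\hat V-\mathrm EV$ and $y_\delta=\hat D_\delta-\mathrm ED_\delta$, both of order $O_P(T^{-1/2})$. Up to $O_P(T^{-1})$,
$$\hat A_\delta=A_\delta+\langle v,\kappa_\delta x+y_\delta\rangle_\delta,\qquad \hat B_\delta=h_\delta^2+2\langle v,x\rangle_\delta .$$
It follows that
$$\hat A_\delta\{m_\delta(\hat V)-\tau\}-\hat B_\delta m_\delta(\hat D_\delta)=\mathcal L_\delta(\kappa_\delta x-y_\delta)+O_P(T^{-1}).$$
Since $\mathrm E\Phi_\tau=\tau$, (3) yields $\hat\tau=\hat\Phi_\tau+O_P(T^{-1})$. In the same way,
$$\hat\rho-\rho_p=\langle v,\hat W-\rho_p\hat V\rangle_p/h_p^2+O_P(T^{-1}),$$
and (4) yields $\hat\sigma_e^2=\hat\Phi_e+O_P(T^{-1})$, with $\mathrm E\Phi_e=\sigma_e^2$. The truncation is inactive with probability tending to one. A Taylor expansion of (5) now gives
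$$\hat r^{\rm H}_{jj'}-r_{jj'}=\hat\Phi_{jj'}+O_P(T^{-1}),\qquad \mathrm E\Phi_{jj'}=0.$$
The multivariate central limit theorem applies.

The coefficients of the quadratic form $\Phi_{jj'}$ are continuous in $(v,\rho_p,(\kappa_\delta)_\delta,r_{jj'})$ under (I$_q$). These quantities are consistently estimated by $\hat v=\hat V-\hat\tau$, $\hat\rho$, $m_\delta(\hat D_\delta)/m_\delta(\hat v)$ and $\hat r^{\rm H}_{jj'}$. The empirical fourth moments converge, so the sample variance of the plug-in form is consistent. ∎

## Appendix B. Identifiability

**Proof of Theorem 2, sufficiency.** The quantities $A_\delta=\langle\mathrm EV,\mathrm ED_\delta\rangle_\delta$ and $h_p^2=\langle\mathrm EV,\mathrm EV\rangle_p$ are functions of $\Sigma$. If (I) holds at $\theta$, it therefore holds at every parameter with the same $\Sigma$. The limits in Appendix A then express $r_{jj'}$ as a function of $\Sigma$.

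If $h_p>0$, then $\rho_p=\langle\mathrm EV,\mathrm EW\rangle_p/h_p^2$ is a function of $\Sigma$. So are $v_j-v_{j'}=\mathrm EV_j-\mathrm EV_{j'}$ and
$$\mathrm EK_{jj'}-m_p(\mathrm EW)-\rho_p\{\mathrm EV_j-m_p(\mathrm EV)\}=\sigma_j\sigma_{j'}r_{jj'}-\rho_pv_j.$$
Under (6) these last two quantities vanish, which forces $r_{jj'}=\rho_p$ at every parameter with the same $\Sigma$.

In case (ii), a listed pair $(k,k')$ gives $\sigma_e^2=\mathrm EK_{kk'}$. This determines $\sigma_j\sigma_{j'}r_{jj'}$, and settles the case $r_{jj'}=0$. If $h_p>0$, we also recover
$$\tau=m_p(\mathrm EV)-\{m_p(\mathrm EW)-\sigma_e^2\}/\rho_p,$$
hence all the $v_j$ and $r_{jj'}$.

**Proof of Theorem 2, necessity.** Along a path, the distance to the starting point changes by at most one at each step. Connectedness therefore gives $\mathcal J_\delta=\{j:\operatorname{diam}\mathcal R_j\ge\delta\}$. Suppose that (I) fails.

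* If $h_p=0$, set $b=p$.
* If $h_p>0$, let $b$ be the smallest distance $\delta>p$ occurring within a region for which $\rho_\delta\ne\rho_p$. Set $b=\infty$ if there is none.

In both cases, all regions of diameter at least $b$ have the same signal variance $v_*$. If there is no such region, $v_*$ is not needed.

Take small $s,u\le0$, subject to $u=s\rho_p$ when $h_p>0$. Define a new parameter by
$$v_j'=v_j+s,\qquad \sigma_e'^2=\sigma_e^2-u,\qquad r'_{jj'}=\frac{\sigma_j\sigma_{j'}r_{jj'}+u}{\sqrt{(v_j+s)(v_{j'}+s)}},$$
$$\sigma_\varepsilon'^2\eta'_\delta=\sigma_\varepsilon^2\eta_\delta-s\rho_\delta+u\quad(\delta<p),\qquad \rho'_\delta=\begin{cases}\rho_\delta,&\delta<b,\\[2pt] (v_*\rho_\delta+u)/(v_*+s),&\delta\ge b.\end{cases}$$
By regularity, the signal and local noise covariance matrices stay positive definite for small $s,u$. Also $\rho'_0=1$, $\rho'_\delta>0$ and $\sigma_e'^2\ge0$. The new parameter thus belongs to the model.

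The matrix $\Sigma$ is unchanged. Between regions, and within a region at distances $\delta<p$, this is immediate. For $p\le\delta<b$, it follows from $\rho_\delta=\rho_p$ and $u=s\rho_p$. For $\delta\ge b$, it follows from $v_j=v_*$.

If $h_p=0$, the choice $s=0$, $u<0$ changes $r_{jj'}$, as required in (i). The choice $u=0$, $s<0$ changes every nonzero inter-correlation and preserves the zero ones, as required in (ii).

If $h_p>0$ and $r'_{jj'}=r_{jj'}$ for all small $s<0$, then
$$(\sigma_j\sigma_{j'}r_{jj'}+s\rho_p)^2=r_{jj'}^2(v_j+s)(v_{j'}+s)$$
as polynomials in $s$. Comparing coefficients gives $r_{jj'}^2=\rho_p^2$ and $2\sigma_j\sigma_{j'}r_{jj'}\rho_p=r_{jj'}^2(v_j+v_{j'})$. Since $\rho_p>0$, we obtain $r_{jj'}=\rho_p$ and $\sigma_j=\sigma_{j'}$. This is (6). ∎

**Proof of Proposition 4.** The last three identities in (2) remain true. In the modified formula (3), $\hat A_\delta\to\rho_pA_\delta$ and $\hat B_\delta\to\rho_p^2h_\delta^2$, so the expression in braces tends to $\rho_pA_\delta\sigma_e^2$. Thus $\tilde\sigma_e^2\to\sigma_e^2$, and the stated limit follows from (2).

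For the second claim, take a small $s>0$. In each region $\mathcal R_j$, subtract $sv_j$ from the diagonal of the local noise covariance and add it to the diagonal of the signal covariance. This preserves $\Sigma$. It replaces $v_j$ by $(1+s)v_j$, and divides by $1+s$ every $\rho_\delta$ with $\delta\ge1$ and every $r_{jj'}$. ∎

## Appendix C. Variance of the empirical variograms

Misiewicz (1989) showed that a continuous positive definite function of the uniform norm on $\mathbb R^d$, $d\ge3$, is constant. This suggests that the covariances in the model are strongly constrained. The next lemma gives the constraint we need on a finite cube.

**Lemma 5.** *Let $d\ge3$, $\rho_0=1$ and $\rho_\delta\geq0$. Suppose that $(\rho_{|i-i'|})$ is positive semidefinite on $\{1,\dots,L\}^d$. With $a_k=\rho_k-\rho_{k+1}$,*
$$\sum_{1\le k\le L/6}\big\{k^{d-2}a_k^2+k^{d-1}(a_k-a_{k-1})^2\big\}\le C_d,$$
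*where $C_d$ depends only on $d$.*

*Proof.* We may assume $L\ge6$. Let $Z$ be a centered field on the cube with this covariance, and form the sums over slices
$$S_m=L^{-(d-1)/2}\sum_{y\in\{1,\dots,L\}^{d-1}}Z_{(m,y)},\qquad1\le m\le L.$$
Their covariance is $\Gamma(k)=\mathrm{Cov}(S_m,S_{m+k})=L^{1-d}\sum_{y,y'}\rho_{\max(k,|y-y'|)}$. Counting the pairs with $|y-y'|\le k$ gives
$$b_k:=\Gamma(k)-\Gamma(k+1)=P_ka_k,\qquad P_k=u_k^{d-1},\qquad u_k=2k+1-\frac{k(k+1)}L.$$
For $1\le k\le L/2$ we have $1\le u_k-u_{k-1}\le2$, and hence $k+1\le u_k\le2k+1$.

Each increment $S_{m+1}-S_m$ has variance $2b_0=2a_0\le2$. Two increments at lag $k\geq1$ have covariance $b_k-b_{k-1}$. Thus $|b_k-b_{k-1}|\le2$ and $|b_k|\le2k+1$. For $0\le k\le L/6$ this gives $|a_k|\le2(k+1)^{2-d}$. Now
$$P_k(a_k-a_{k-1})=b_k-b_{k-1}-(P_k-P_{k-1})a_{k-1},\qquad 0\le P_k-P_{k-1}\le2(d-1)(2k+1)^{d-2}.$$
Therefore $|a_k-a_{k-1}|\le C_dk^{1-d}$ for $1\le k\le L/6$. The second part of the sum is bounded, since $\sum_k k^{1-d}<\infty$.

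For the first part, let $\varphi(m)=\Gamma(0)-\Gamma(m)=\frac12\operatorname{Var}(S_{m+1}-S_1)\ge0$. We have
$$\mathrm{Cov}(S_{k+2}-S_{k+1},\,S_{2k+2}-S_1)=2b_k,$$
so the Cauchy–Schwarz inequality gives $b_k^2\le\varphi(2k+1)$. Put $M=\lfloor L/2\rfloor$. As $b_k=\varphi(k+1)-\varphi(k)$, summation by parts yields
$$1\ge1-\rho_M=\sum_{k<M}\frac{b_k}{P_k}=\frac{\varphi(M)}{P_M}+\sum_{m=1}^M\varphi(m)\Big(\frac1{P_{m-1}}-\frac1{P_m}\Big)\ge\sum_{m=1}^M\frac{\varphi(m)}{(2m+1)^d}.$$
For $1\le k\le L/6$ we have $2k+1\le M$, and
$$k^{d-2}a_k^2\le k^{-d}b_k^2\le7^d\,\frac{\varphi(2k+1)}{(4k+3)^d}.$$
The first part of the sum is thus at most $7^d$. ∎

**Proposition 6.** *Let $Y(t)$ be Gaussian with $\theta\in\Theta(h,\kappa)$, and assume (G1) and (G2). The vectors $(G_{j,\delta})_{p\le\delta\le q}$ are independent over $j$, and $\operatorname{Var}G_{j,\delta}\le C/N_j$.*

*Proof.* The covariance between voxels of two given distinct regions is constant. Increments taken within different regions are therefore uncorrelated, and hence independent.

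Fix $u\in\mathbb Z^d$ with $|u|=\delta\le q$, and let $E_u=\{i\in\mathcal R_j:i+u\in\mathcal R_j\}$. For $i,i'\in E_u$ and $x=i'-i$,
$$\mathrm{Cov}(Y_{i+u}-Y_i,\,Y_{i'+u}-Y_{i'})=v_j\Delta\rho(x)+\sigma_\varepsilon^2\Delta\eta(x),$$
where $\Delta f(x)=2f_{|x|}-f_{|x+u|}-f_{|x-u|}$. This covariance is bounded by $C$, and $\Delta\eta(x)=0$ for $|x|>3q$.

Consider a shell $|x|=k$ with $3q<k\le L/8$, so that $k+q\le L/6$. It has at most $Ck^{d-1}$ points. Suppose that exactly one coordinate $x_m$ has absolute value greater than $k-2q$. Then $|x+u|$ and $|x-u|$ are the two numbers $k\pm|u_m|$, and
$$|\Delta\rho(x)|\le q\sum_{|l-k|<q}|a_l-a_{l-1}|.$$
The other points of the shell number at most $Ck^{d-2}$. For them we use
$$|\Delta\rho(x)|\le2\sum_{|l-k|\le q}|a_l|.$$
In both sums $l$ is comparable to $k$. Lemma 5, applied to the cube in (G2), gives $\sum_{3q<|x|\le L/8}\Delta\rho(x)^2\le C$.

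For centered jointly Gaussian variables, $\mathrm{Cov}(Z^2,Z'^2)=2\,\mathrm{Cov}(Z,Z')^2$. So every $E\subset E_u$ of diameter at most $L/8$ satisfies
$$\operatorname{Var}\sum_{i\in E}(Y_{i+u}-Y_i)^2\le C\,\#E\le CN_j.$$
By (G2), $E_u$ splits into at most $\lceil8/\gamma\rceil^d$ such sets. There are at most $(2q+1)^d$ vectors $u$. Minkowski's inequality and (G1) bound the standard deviation of $G_{j,\delta}$ by $C\sqrt{N_j}/\#\mathcal P_{j,\delta}\le C/\sqrt{N_j}$. ∎

## Appendix D. Upper bounds

**Proof of Theorem 3(i).** The error never exceeds 2, so we may assume $\psi\le1$. Then $T^{-1/2}\le h\le h_p\le\Lambda$. By (G1), $\mathcal J_\delta$ contains every region for $p\le\delta\le q$. We drop the index $\delta$ from $m$, $U$, $\hat B$ and $\langle\cdot,\cdot\rangle$, and write $\|x\|^2=\langle x,x\rangle$.

*Step 1: moment bounds.* The variables $V_j$, $W_j$ and $K_{jj'}$ have variances at most $C$, by Minkowski's inequality. Let $Z$ be one of $V$, $W$, $D_\delta$, and put $\xi=V-\mathrm EV$ and $\xi'=Z-\mathrm EZ$. Then $\mathrm E\|\xi\|^2\le C$. For every fixed $x$,
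$$\mathrm E\langle x,\xi'\rangle^2\le C\omega_Z^2\|x\|^2,\qquad\text{where }\ \omega_V=\omega_W=1,\quad\omega_{D_\delta}=n^{-1/2}.\tag{8}$$
For $V$ and $W$ this is the Cauchy–Schwarz inequality. For $D_\delta$, Proposition 6 bounds the left side by
$$\sum_j\frac{N_j^2}{n^2}\,(x_j-m(x))^2\,\frac C{N_j}=\frac Cn\|x\|^2.$$
Proposition 6 also gives $\operatorname{Var}m(D_\delta)\le C/n$.

*Step 2: the statistics $U$.* We have
$$U(V,Z)-\langle v,\mathrm EZ\rangle=\langle\hat\xi,\mathrm EZ\rangle+\langle v,\hat\xi'\rangle+\frac1{T(T-1)}\sum_{s\ne t}\langle\xi(s),\xi'(t)\rangle.$$
In the last sum, terms with different unordered pairs $\{s,t\}$ are orthogonal. By (8), applied conditionally on $\xi(s)$, each term has second moment at most $C\omega_Z^2$. Consequently,
$$\big\|U(V,Z)-\langle v,\mathrm EZ\rangle\big\|_{L^2}\le C\Big(\frac{\|\mathrm EZ\|}{\sqrt T}+\frac{h_p\,\omega_Z}{\sqrt T}+\frac{\omega_Z}T\Big).\tag{9}$$

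*Step 3: normalization.* Let $\kappa_*=(\sum_\delta\kappa_\delta^2)^{1/2}\ge\kappa$, and let $\alpha_0=(\kappa_\delta/\kappa_*)_\delta$, a unit vector. Put
$$\alpha=\Big(\frac{\hat A_\delta}{h_p^2\kappa_*}\Big)_\delta,\qquad\mu=\Big(\frac{m(\hat D_\delta)}{\kappa_*}\Big)_\delta,\qquad\beta=\frac{\hat B}{h_p^2},\qquad\beta'=\frac{U(V,W)}{h_p^2}.$$
Their means are $\alpha_0$, $m(v)\alpha_0$, $1$ and $\rho_p$. Since $\|\mathrm ED_\delta\|=|\kappa_\delta|h_p$, (9) bounds the $L^2$ error of $\alpha$ by
$$C\Big(\frac1{h\sqrt T}+\frac1{h\kappa\sqrt{nT}}+\frac1{h\sqrt T}\cdot\frac1{h\kappa\sqrt{nT}}\Big)\le C\psi.$$
The errors of $\beta$ and $\beta'$ are at most $C/(h\sqrt T)$. The error of $\mu$ is at most $C/(\kappa\sqrt{nT})$. Those of $m(\hat V)$, $m(\hat W)$, $\hat V_j$, $\hat V_{j'}$ and $\hat K_{jj'}$ are at most $C/\sqrt T$. All of these are at most $C\psi$.

In these variables,
$$\hat\tau=m(\hat V)-\beta\,\frac{\alpha\cdot\mu}{\alpha\cdot\alpha},\qquad\hat\rho=\frac{\beta'}\beta.$$
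So (5) is a fixed function of the nine quantities just listed, and at their means it equals $r_{jj'}$. The means are bounded by $C$. At the means we have $\alpha\cdot\alpha=\beta=1$, and both factors under the square root in (5) are at least $1/\Lambda$. The function is therefore $C$-Lipschitz on a ball of radius $c$ around the means.

Let $\mathcal E$ be the sum of the nine absolute errors. Truncation does not increase the error, and it bounds the error by 2 outside the ball. Hence
$$|\hat r^{\rm H}_{jj'}-r_{jj'}|\le C\min(1,\mathcal E).\tag{10}$$
This proves the first bound.

*Step 4: all pairs.* Only the errors of $\hat V_j$, $\hat V_{j'}$ and $\hat K_{jj'}$ depend on the pair. Each $V_j(t)$ and $K_{jj'}(t)$ is an average of products of two centered Gaussian variables with variances at most $3\Lambda$. Its sub-exponential norm is thus at most $C$. By Bernstein's inequality (Vershynin, 2018, Section 2.8), each of these errors exceeds $x\in[0,1]$ with probability at most $2e^{-cTx^2}$. Let $\mathcal M$ be their maximum over all regions and pairs. A union bound and integration give $\mathrm E\min(1,\mathcal M^2)\le C(\log J)/T$. With (10), this proves the second bound. ∎

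## Appendix E. Lower bounds

We use three standard facts. Let $P$ and $P'$ be the laws of $T$ i.i.d. centered Gaussian vectors with covariances $\Sigma$ and $\Sigma'$.

* **(F1)** If the eigenvalues of $\Delta=\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$ are at least $-1/2$, then $\mathrm{KL}(P',P)\le\frac T2\|\Delta\|_F^2$. This follows from $x-\log(1+x)\le x^2$ for $x\ge-1/2$.
* **(F2)** If $\mathrm{KL}(P',P)\le1/2$ and a real parameter differs by $a$ under the two laws, then every estimator has mean squared error at least $a^2/16$ under one of them. This is the two-point bound with Pinsker's inequality (Tsybakov, 2009, Chapter 2).
* **(F3)** Suppose that parameters $\theta_0,\dots,\theta_M$, with $M\ge3$, are at mutual distance at least $a$. If $\mathrm{KL}(P_k,P_0)\le(\log M)/10$ for all $k$, then every estimator has error at least $a/2$ with probability at least $1/5$ under one of them (Tsybakov, 2009, Theorem 2.5).

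**Proof of Theorem 3(ii).**

*The reference parameter.* We first split the regions into two groups, denoted $-$ and $+$, so that group $+$ holds a fraction $\pi\in[\gamma,1-\gamma]$ of the voxels. If some region holds a fraction at least $\gamma$, it serves as group $+$ by (G3). Otherwise, add regions until the fraction first reaches $\gamma$. It is then less than $2\gamma\le1-\gamma$.

Put
$$\zeta=\frac h{\sqrt{\pi(1-\pi)}},\qquad\ell=(2p+1)^d,\qquad\omega=4\ell\kappa.$$
The assumptions give $\zeta\le\min(1,Ch)$ and $\omega\le1/4$. Let $v_j=1$ in group $-$ and $v_j=1+\zeta$ in group $+$, so that $h_p=h$.

Let $\mathbf 1$, $\mathbf 1_\pm$ and $\mathbf 1_j$ be the indicator vectors of all voxels, of the two groups and of $\mathcal R_j$. Let $I_j=\operatorname{diag}(\mathbf 1_j)$. Let $Q_j$ have entry 1 at the pairs $i,i'\in\mathcal R_j$ with $1\le|i-i'|\le p$, and 0 elsewhere. Then $\|Q_j\|_{\rm op}\le\ell$ and $\|Q_j\|_F^2\le\ell N_j$. Take the signal covariance
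$$S=\tfrac14\mathbf 1_-\mathbf 1_-^\top+\tfrac{1+\zeta}4\mathbf 1_+\mathbf 1_+^\top+\sum_jv_j\Big\{\big(\tfrac34-\omega\big)\mathbf 1_j\mathbf 1_j^\top+\omega I_j+2\kappa Q_j\Big\}.$$
It is positive definite because $2\kappa\ell=\omega/2$. Its intra-correlation is $1-\omega+2\kappa$ for $1\le\delta\le p$, and $1-\omega$ for $\delta>p$. Its inter-correlations are $1/4$ within a group and $0$ between the groups.

With spatially white local noise and $\sigma_\varepsilon=\sigma_e=1$, we obtain a parameter in $\Theta(h,\kappa)$. Its covariance $\Sigma$ dominates each of $I$, $\frac14\mathbf 1_+\mathbf 1_+^\top$ and $\frac12v_j\mathbf 1_j\mathbf 1_j^\top$. In particular,
$$\mathbf 1_+^\top\Sigma^{-1}\mathbf 1_+\le4,\qquad v_j\mathbf 1_j^\top\Sigma^{-1}\mathbf 1_j\le2.\tag{11}$$
In the three alternatives below, $0<s\le1/8$.

*First alternative.* Replace $S$ by $S+s\mathbf 1\mathbf 1^\top+s\zeta\mathbf 1_+\mathbf 1_+^\top$, and take $\sigma_e^2=1-s$. The signal variances become $(1+s)v_j$, and the intra-correlation becomes $(\rho_\delta+s)/(1+s)$ in every region. The decay is $2\kappa/(1+s)\ge\kappa$, so the parameter lies in $\Theta(h,\kappa)$.

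Each inter-correlation increases by $3s/\{4(1+s)\}$ or by $s/\{(1+s)\sqrt{1+\zeta}\}$, hence by at least $s/6$. We have $\Sigma'-\Sigma=s\zeta\mathbf 1_+\mathbf 1_+^\top$, so (F1) and (11) give $\mathrm{KL}\le8Ts^2\zeta^2$. Take $s=c\min\{1,(Th^2)^{-1/2}\}$. By (F2), the risk for any given pair is at least
$$c\min\{1,\,1/(Th^2)\}.$$

*Second alternative.* Replace $S$ by
$$S+s(1-\omega)\mathbf 1\mathbf 1^\top+s\omega I-\frac{2\kappa s\zeta}{1+s}\sum_{j\in+}Q_j,$$
and take $\sigma_e^2=1-s(1-\omega)$ and $\sigma_\varepsilon^2=1-s\omega$. The matrix added to $S$ is positive semidefinite, since $2\kappa\ell\zeta\le\omega$. In both groups, the diagonal block of region $j$ is now
$$(v_j+s)\Big\{(1-\omega)\mathbf 1_j\mathbf 1_j^\top+\omega I_j+\frac{2\kappa}{1+s}Q_j\Big\}.$$
So the intra-correlation is again common to all regions, $h_p$ is unchanged, and the parameter lies in $\Theta(h,\kappa)$.

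Each inter-correlation increases by $s(3/4-\omega)/(v_j+s)$ or by $s(1-\omega)/\sqrt{(1+s)(1+\zeta+s)}$, hence by at least $s/6$. The changes in the two noises cancel all terms but one:
$$\Sigma'-\Sigma=-\frac{2\kappa s\zeta}{1+s}\sum_{j\in+}Q_j.$$
This matrix has operator norm at most $1/2$, and $\Sigma\succeq I$. By (F1), $\mathrm{KL}\le2\ell\,nT\kappa^2s^2\zeta^2$. Take $s=c\min\{1,(nTh^2\kappa^2)^{-1/2}\}$. By (F2), the risk for any given pair is at least
$$c\min\{1,\,1/(nTh^2\kappa^2)\}.$$
The first two alternatives together prove the first lower bound. They also give the second one when $J=2$, since $(\log 2)/T\le C\psi^2$.

*Third alternative.* Let $J\ge3$. For each of the $M=J(J-1)/2\ge J$ pairs, add to $S$ the matrix
$$s\sqrt{v_jv_{j'}}\,(\mathbf 1_j\mathbf 1_{j'}^\top+\mathbf 1_{j'}\mathbf 1_j^\top).$$
Positive definiteness is preserved because $s\le3/4-\omega$. The only parameter that changes is $r_{jj'}$, which increases by $s$. These $M$ parameters and the reference one lie in $\Theta(h,\kappa)$, and their inter-correlation matrices are at mutual distance $s$ in the maximum norm.

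By (11), $\|\Delta\|_F\le4s\le1/2$, so $\mathrm{KL}\le8Ts^2$. Take $s^2=\min\{1/64,(\log M)/(80T)\}$. By (F3), the risk in the maximum norm is at least $c\min\{1,(\log J)/T\}$. Combined with the first lower bound, this proves the second. ∎
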